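# Efficiency of Eigenfunction Estimators for Pure Jump Subordinate Diffusions at Small Sampling Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Li (2017) estimate the subordinator of a subordinate diffusion from its first $M$ eigenfunctions and find numerically that a few suffice. We determine what the best weights can achieve as the sampling interval $\Delta$ shrinks. The diffusion is known, scalar and ergodic, with $C^2$ coefficients and discrete spectrum. The subordinator is driftless, either tempered stable of known index $p$ or gamma, and the parameter is its jump intensity. Under an integral condition on mean return times, the asymptotic efficiency approaches, uniformly in $M$, a function of the $M$-th transition eigenvalue $\rho_M$ that does not depend on the diffusion. This function is $1-\rho_M^2$ for the inverse Gaussian subordinator and $1-\rho_M$ for the gamma subordinator. In the tempered stable case we show that the condition cannot be dropped, but that even without it the efficiency tends to zero when $M=o(\Delta^{-1/(2p)})$. For the Ornstein–Uhlenbeck process with an inverse Gaussian subordinator, full efficiency requires $M\gg\Delta^{-2}$. In the same model the best $m$ eigenfunctions of unrestricted order lose a fraction of order $m^{-2}$ in the limit, and four retain 82%.

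*Keywords*: subordinate diffusions, estimating functions, eigenfunctions, efficiency, lower bounds.

## 1 Introduction

Martingale estimating functions are a standard tool for discretely observed Markov processes whose likelihood is hard to compute. See Bibby et al. (2010) for a survey. Kessler and Sørensen (1999) (hereafter KS) build them from eigenfunctions of the generator. For diffusions, very few eigenfunctions typically come close to maximum likelihood.

Running a diffusion on an independent Lévy subordinator creates state-dependent jumps and leaves the eigenfunctions unchanged. Such models are used, for example, for commodity prices (Li and Linetsky, 2014). Guo and Li (2017) (hereafter GL) exploit the shared eigenfunctions to estimate the subordinator by the KS method. Their Sections 5.2 and 5.4 ask how many eigenfunctions are needed and how the data frequency matters. They study both questions numerically in one model, where four eigenfunctions work well for daily data.

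This paper answers the two questions jointly in the limit of small sampling intervals. We treat the jump intensity of a driftless tempered stable or gamma subordinator, with the diffusion known. Under the assumptions of GL and a return time condition, which holds for their Ornstein–Uhlenbeck and fitted VIX models, we find the exact limiting efficiency of the first $M$ eigenfunctions. It tends to one if and only if the last transition eigenvalue used tends to zero. No choice of weights can improve on it.

### 1.1 Subordinate Diffusions

Let $X$ be a diffusion on an interval $I$, with drift $\mu$, diffusion coefficient $\sigma$ and generator $-A$. We adopt the standing assumption of GL.

**Assumption 1.** $X$ is ergodic with stationary density $q$, and its boundaries are reflecting or inaccessible. In the interior of $I$, $\mu$ and $\sigma$ are $C^2$ and $\sigma>0$. The spectrum of $A$ on $L^2(q)$ is purely discrete.

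Denote the eigenvalues of $A$ by $0=\lambda_0<\lambda_1<\cdots$ (GL use the opposite sign) and its orthonormal eigenfunctions by $\varphi_0=1,\varphi_1,\dots$. Let $(T_t)$ be an independent subordinator with $\mathbb Ee^{-\lambda T_t}=e^{-t\phi(\lambda)}$, where $\theta,\eta>0$ and

$$\phi(\lambda)=\theta[(\lambda+\eta)^p-\eta^p]\quad(0<p<1),\qquad\text{or}\qquad\phi(\lambda)=\theta\log(1+\lambda/\eta)\quad(p=0).$$

The Lévy density is a constant multiple of $\theta s^{-1-p}e^{-\eta s}$. The case $p=1/2$ is the inverse Gaussian (IG) subordinator, and $p=0$ is the gamma subordinator. The process $Y_t=X_{T_t}$ is observed at spacing $\Delta$. Its transition operator has eigenfunctions $\varphi_k$ and eigenvalues

$$\rho_k=e^{-\Delta\phi(\lambda_k)}.$$

Unless stated otherwise, only $\theta$ is unknown.

### 1.2 Issues and Related Literature

The first issue is whether the experience with diffusions carries over. For scalar diffusions without jumps, two optimally weighted base functions are efficient at small $\Delta$ under regularity and nondegeneracy conditions (Jacobsen, 2002; Sørensen, 2024). We use Jacobsen's framework, in which asymptotic variances are computed for fixed $\Delta$ and then $\Delta\to0$. Jumps are known to cause difficulties. Jakobsen and Sørensen (2019) obtain restrictive efficiency conditions for finite-activity jumps. Masuda (2013) obtains only the rate $\sqrt{n\Delta}$ for Gaussian quasi-likelihood in Lévy-driven equations. Aït-Sahalia and Jacod (2008) study the small-interval Fisher information of Lévy processes. These works do not treat a number of eigenfunctions that grows as $\Delta\to0$.

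The second issue is that a local approximation is not enough. For $p>0$, an increment of $Y$ is nearly symmetric stable, and $\varphi_k$ looks locally like a sinusoid of frequency $\sqrt{\lambda_k}$. This suggests a comparison with estimation from the empirical characteristic function (Feuerverger and McDunnough, 1981). However, a combination of slow eigenfunctions can oscillate rapidly near the current state, at the price of being enormous far away. The subordinator has exponential tails, so this price may be affordable. A lower bound on the variance has to exclude such combinations, and we show that for some diffusions it cannot.

Relative to KS and GL, which are the closest earlier works, we add the following, all under Assumption 1 and as $\Delta\to0$.

1. We find the exact efficiency of the first $M$ eigenfunctions under a return time condition (Theorem 3.1).
2. For $p>0$, we give a lower bound on $M$ that needs no such condition (Theorem 3.2), and an example in which the exact formula fails (Proposition 3.2).
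3. For the IG subordinator, we bound the efficiency of any $m$ eigenfunctions. We match the order of the loss for the Ornstein–Uhlenbeck (OU) process (Theorem 3.3).

Several ingredients are classical. The Cauchy projection in Lemma 3.1 is a finite-interval prediction problem of the kind treated in Dym and McKean (1976). The choice of finitely many frequencies for a Cauchy sample, which underlies (3.4), was studied by Koutrouvelis (1982). We control functions of $A$ by finite propagation speed, as in Cheeger et al. (1982), and use the multiplier construction of Ingham (1934). Extracting band-limited limits by compactness resembles the approach of Lubinsky (2008) to orthogonal polynomials.

### 1.3 Organization of the Paper

Section 2 defines efficiency and Section 3 states the results. Section 4 develops the localization argument and proves Theorems 3.1 and 3.2 for $p>0$. Section 5 treats the examples of GL, and Section 6 concludes. The remaining proofs are in the appendix.

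We write $\|\cdot\|$ for the norm of $L^2(q)$, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue norm and inner product. $\mathbb E_x$ refers to a start at $x$ and $\mathbb E$ to a stationary start. A tempered distribution has *bandwidth* at most $a$ if its Fourier transform is supported in $[-a,a]$. Also $\operatorname{sinc}t=(\sin t)/t$. Positive constants $c,C$ may change from line to line.

## 2 Information in Eigenfunction-Based Estimating Functions

For a finite set $K$ of positive integers, the KS estimating functions are

$$\sum_{i=1}^nG(Y_{(i-1)\Delta},Y_{i\Delta}),\qquad G(x,y)=\sum_{k\in K}c_k(x)[\varphi_k(y)-\rho_k\varphi_k(x)].\tag{2.1}$$

The weights $c_k$ may depend on $\theta$ and $\Delta$. Under the usual regularity conditions, the resulting estimator of $\log\theta$ has asymptotic variance $\mathbb EG^2/(\mathbb E\,\theta\partial_\theta G)^2$ as $n\to\infty$.

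Write $T=T_\Delta$. Let $f_T$ be its density and $L=\theta\partial_\theta\log f_T(T)$ its score. Put $E_K=\operatorname{span}\{1,\varphi_k:k\in K\}$ and

$$Q_x(f)=2\mathbb E_x[Lf(Y_\Delta)]-\mathbb E_xf(Y_\Delta)^2.$$

**Definition 2.1.** Let $J_K(x)$ be the maximum of $Q_x$ over $E_K$, and $J(x)$ its maximum over all square-integrable functions. Let $J_K$ and $J$ be their integrals against $q$. The efficiency of $K$ is $\mathrm{Eff}_K=J_K/J$. A subscript $M$ stands for $K=\{1,\dots,M\}$.

We recall the standard justification. The maximizer over $E_K$ is the orthogonal projection $\Pi L$ of $L$, and $J_K(x)=\mathbb E_x(\Pi L)^2$. The unrestricted maximizer is the score of the transition density, so $J$ is the Fisher information per observation. In particular,

$$0\le J_K(x)\le J(x)\le\mathbb EL^2.\tag{2.2}$$

Since $\mathbb EL=0$ and $\mathbb E_x[L\varphi_k(Y_\Delta)]=(\theta\partial_\theta\rho_k)\varphi_k(x)$, we have $\mathbb E\,\theta\partial_\theta G=-\mathbb E[LG]=-\mathbb E[(\Pi L)G]$. By the Cauchy–Schwarz inequality, the asymptotic variance is at least $1/J_K$ for every choice of weights. The projection $\Pi L$ has conditional mean zero, so it is of the form (2.1), and it gives equality. This is the KS weight.

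## 3 Efficiency at Small Sampling Intervals

### 3.1 The Efficiency Curve

Let $0<p<1$, and let $S$ have Laplace transform $e^{-\lambda^p}$ and density $r$. Given $S=s$, let $Z$ have density $N_s(z)=(4\pi s)^{-1/2}e^{-z^2/(4s)}$. Write $\pi(s,z)=r(s)N_s(z)$, and let $\bar\pi$ be the density of $Z$. The function $r$ is smooth, positive and bounded, with $r(s)\sim cs^{-1-p}$ at infinity. The function $\bar\pi$ is smooth, with $\bar\pi(z)\asymp(1+|z|)^{-1-2p}$ (Zolotarev, 1986).

The score of $\theta^{1/p}S$ at $\theta=1$ is $\ell(s)=-(1+sr'(s)/r(s))/p$. By Kanter (1975), $\log S$ is the sum of a scaled Gumbel variable and an independent variable. Convolution does not increase Fisher information, so $\mathbb E\ell(S)^2<\infty$. Moreover,

$$\mathbb Ee^{i\xi Z}=e^{-|\xi|^{2p}},\qquad\mathbb E[\ell(S)e^{i\xi Z}]=-|\xi|^{2p}e^{-|\xi|^{2p}}.\tag{3.1}$$

Let $B_a$ be the closed subspace of $L^2(\bar\pi)$ consisting of functions with bandwidth at most $a$, with $B_\infty=L^2(\bar\pi)$. Define

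$$Q(g)=2\mathbb E[\ell(S)g(Z)]-\mathbb Eg(Z)^2,\qquad\Psi(a)=\max_{B_a}Q,\qquad e_p(u)=\frac{\Psi(u^{1/(2p)})}{\Psi(\infty)}.$$

For the gamma subordinator, put $e_0(u)=1-e^{-u}$.

**Lemma 3.1.** *Let $0<p<1$.*

*(a) For $0<a\le\infty$, the functions in $L^2(\mathbb R)$ with bandwidth strictly less than $a$ are dense in $B_a$.*

*(b) $e_p$ is continuous and nondecreasing on $[0,\infty]$, with $e_p(0)=0$ and $0<e_p(u)<1$ for $0<u<\infty$.*

*(c) $e_{1/2}(u)=1-e^{-2u}$.*

Fix an interior point $x$ and let $\tau_x$ be its hitting time by $X$. Put

$$d(x,y)=\sqrt2\,\Big|\int_x^y\frac{du}{\sigma(u)}\Big|,\qquad H(R)=\sup\{\mathbb E_y\tau_x:d(x,y)\le R\}.$$

Under Assumption 1, $H(R)$ is finite whenever this ball is a compact subset of the interior.

**Assumption 2.** $\int_1^\infty H(R)R^{-2}\,dR<\infty$.

This condition does not depend on $x$, because $\mathbb E_y\tau_{x'}\le\mathbb E_y\tau_x+\mathbb E_x\tau_{x'}$.

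**Theorem 3.1.** *Let $0\le p<1$. Under Assumption 1,*

$$\liminf_{\Delta\to0}\ \inf_{M\ge1}\big[\mathrm{Eff}_M-e_p(\Delta\phi(\lambda_M))\big]\ge0.\tag{3.2}$$

*Under Assumptions 1 and 2,*

$$\lim_{\Delta\to0}\ \sup_{M\ge1}\big|\mathrm{Eff}_M-e_p(\Delta\phi(\lambda_M))\big|=0.\tag{3.3}$$

Combining this with Lemma 3.1 gives the following.

**Corollary 3.1.** *Under Assumptions 1 and 2, as $\Delta\to0$, $\mathrm{Eff}_M\to1$ if and only if $\rho_M\to0$, and $\mathrm{Eff}_M\to0$ if and only if $\rho_M\to1$. Uniformly in $M$,*

$$\mathrm{Eff}_M=1-\rho_M^2+o(1)\quad\text{(IG)},\qquad\mathrm{Eff}_M=1-\rho_M+o(1)\quad\text{(gamma)}.$$

GL estimate both parameters of the subordinator. The score of $T$ for $\eta$ is $L'=\mathbb ET-T$. When $\eta$ is also unknown, the information for $\log\theta$ becomes

$$J_M^*=J_M-(\mathbb E[L'\,\Pi L])^2/\mathbb E(\Pi L')^2,$$

and the Fisher information $J^*$ is defined in the same way with the unrestricted projection.

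**Proposition 3.1.** *Under Assumptions 1 and 2, (3.3) also holds with $J_M^*/J^*$ in place of $\mathrm{Eff}_M$.*

### 3.2 The Role of the Return Time Condition

A lower bound on the number of eigenfunctions holds for every diffusion allowed by GL.

**Theorem 3.2.** *Let $0<p<1$, suppose Assumption 1 holds, and let $\Delta\to0$. If $M\Delta^{1/(2p)}\to0$, then $\mathrm{Eff}_M\to0$. If $M\Delta^{1/(2p)}$ is bounded, then $\limsup\mathrm{Eff}_M<1$.*

The exponent is sharp. For reflected Brownian motion on a compact interval, $\lambda_M\asymp M^2$, so (3.2) gives full efficiency when $M\Delta^{1/(2p)}\to\infty$. The exact curve, in contrast, needs more than Assumption 1.

**Proposition 3.2.** *For each subordinator above with $0<p<1$, there are a diffusion satisfying Assumption 1 and sequences $\Delta_j\to0$ and $M_j$ such that $\rho_{M_j}\to1$ and $\mathrm{Eff}_{M_j}\to1$.*

### 3.3 The Choice of Eigenfunctions

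Since $J_K\le J_{\max K}$, eigenfunctions of high order are unavoidable. We now ask how many are needed when their orders can be chosen freely. For $0=u_0<u_1<\dots<u_m$, put

$$\beta(u_1,\dots,u_m)=\sum_{j=1}^m\frac{4(u_j-u_{j-1})^2}{e^{2u_j}-e^{2u_{j-1}}},\tag{3.4}$$

and let $\beta_m$ be the supremum of this function.

**Theorem 3.3.** *Let $p=1/2$.*

*(a) Under Assumption 1, $\limsup_{\Delta\to0}\sup_{|K|=m}\mathrm{Eff}_K\le\beta_m$.*

*(b) Let $X$ be an OU process with mean-reversion speed $\kappa$. Put $k_j=\lceil u_j^2/(\kappa\theta^2\Delta^2)\rceil$ and $K=\{k_j,k_j+1:1\le j\le m\}$. Then $\liminf_{\Delta\to0}\mathrm{Eff}_K\ge\beta(u_1,\dots,u_m)$.*

*(c) $1-\beta_m\asymp m^{-2}$.*

For the OU process, the limiting loss of the best $m$ eigenfunctions is therefore of order $m^{-2}$. Since $\beta(0.5,1.3)>0.82$, four eigenfunctions retain 82% of the information in the limit. The first four retain none.

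## 4 Localization and Convergence

Assumption 1 holds throughout this section. The change of variable $y\mapsto\sqrt2\int^ydu/\sigma(u)$ preserves eigenvalues and information. We may therefore assume that

$$Af=-f''-(q'/q)f',\qquad d(x,y)=|x-y|,$$

with $q$ positive and $C^2$ in the interior. The quadratic form of $A$ is $\|f'\|^2$, and $q^{1/2}Aq^{-1/2}=-\partial^2+V$ with $V$ continuous.

Fix an interior starting point and translate it to $0$. Choose $\delta\in(0,1]$ with $[-2\delta,2\delta]$ in the interior. The quantities $\tau$ and $H$ refer to this point, and constants may depend on it. Write $Y=Y_\Delta$.

### 4.1 Bounds on the Transition Density

Let $P(t,x,y)$ be the symmetric transition density of $X$ with respect to $q(y)dy$. Under $\mathbb P_0$, $Y$ has density $wq$. Decomposing at the first passage to $0$ gives

$$w(y)=\mathbb EP(T,y,0)=\mathbb E_y\int_0^\infty P(s,0,0)f_T(s+\tau)\,ds.\tag{4.1}$$

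The local Sobolev inequality reads

$$\sup_{[-\delta,\delta]}F^2\le C\|F\|(\|F\|+\|F'\|).\tag{4.2}$$

We have $P(s,0,0)=\sup_{\|f\|=1}(e^{-sA/2}f)(0)^2$. Taking $f=1$ for the lower bound and using (4.2) for the upper bound, we get

$$1\le P(s,0,0)\le C(1+s^{-1/2}).\tag{4.3}$$

Next kill $X$ at $\pm2\delta$. On that interval $V$ is bounded, so the Feynman–Kac formula and the reflection principle give

$$\sqrt{q(0)q(y)}\,P(t,0,y)\ge e^{-Ct}\big(1-2e^{-2\delta^2/t}\big)N_t(y),\qquad|y|\le\delta.\tag{4.4}$$

**Lemma 4.1.** *Let $0<h\le\delta$ and $B=\eta+1$.*

*(a) If $f_T\le Ch^{-2}$, then $w\le C/h$.*

*(b) If $f_T(t)\ge\alpha h^2t^{-2}e^{-\eta t}$ for $t\ge h^2/4$, then for $hz\in I$,*

$$hw(hz)\ge c\alpha(1+|z|)^{-3}e^{-2BH(h|z|)}.$$

*Proof.* For (a), split (4.1) at $s=h^2$ and apply (4.3). Use the bound on $f_T$ in the first part and $\int f_T=1$ in the second.

For (b), let $y=hz$. If $|y|\le\delta$, integrate (4.4) against $f_T$ over $\frac14(h^2+y^2)\le t\le\frac12(h^2+y^2)$. This range lies in $[h^2/4,\delta^2]$, and we get $w(y)\ge c\alpha h^2(h^2+y^2)^{-3/2}$. If $|y|>\delta$ and $H(|y|)<\infty$, then (4.1), (4.3) and Markov's inequality give

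$$w(y)\ge\mathbb P_y(\tau<T)\ge\tfrac12\mathbb P\big(T>2H(|y|)\big)\ge c\alpha h^2e^{-2BH(|y|)}.$$

The claim follows because $h>\delta/|z|$. ∎

### 4.2 The Wave Equation

Define $U_hf(z)=\sqrt{q(hz)/q(0)}\,f(hz)$, extended by zero outside $I/h$. This is a constant multiple of a unitary map from $L^2(q)$ onto $L^2(I/h)$. Put

$$A_h=h^2U_hAU_h^{-1},\qquad W_h(t)=\cos(t\sqrt{A_h}),\qquad W(t)\zeta=\tfrac12[\zeta(\cdot+t)+\zeta(\cdot-t)].$$

**Lemma 4.2.** *Let $\zeta\in C_c^\infty(-R,R)$ and $hR\le\delta/2$. Then $W_h(t)\zeta$ vanishes outside $[-R-|t|,R+|t|]$. For fixed $t$, $W_h(t)\zeta\to W(t)\zeta$ in $L^2(\mathbb R)$ as $h\to0$.*

*Proof.* Let $F=U_h^{-1}\zeta$, which lies in the domain of $A$, and let $u(t)=\cos(t\sqrt A)F$. For a bounded function $\Phi$ with Lipschitz constant $N$, the energy $\mathcal E=\int(\dot u^2+u'^2)e^\Phi q$ satisfies

$$|\dot{\mathcal E}|=\Big|2\int\dot u\,u'\,\Phi'e^\Phi q\Big|\le N\mathcal E.$$

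Take $\Phi=N\min(\operatorname{dist}(\cdot,\operatorname{supp}F),R')$ with $R'>|t|$, and let $N\to\infty$. It follows that $\dot u(t)$, and hence $u(t)$, vanishes at distance more than $|t|$ from $\operatorname{supp}F$. Rescaling gives the first claim.

On a fixed time interval and for small $h$, the function $u=W(t)\zeta$ solves $\ddot u+A_hu=h^2V(h\cdot)u$. Duhamel's formula gives $\|W_h(t)\zeta-W(t)\zeta\|_2=O(h^2)$. ∎

Suppose the hypothesis of Lemma 4.1(b) holds, and let $f\in E_K$ satisfy $\mathbb E_0f(Y)^2\le C$. Then for every $R'>0$,

$$\int_{-R'}^{R'}(U_hf)^2\le C\alpha^{-1}(1+R')^3e^{2BH(hR')}.\tag{4.5}$$

For $\zeta$ as in Lemma 4.2, define

$$v_h(t)=\langle U_hf,W_h(t)\zeta\rangle.$$

This is a linear combination of $1$ and $\cos(th\sqrt{\lambda_k})$, $k\in K$. Since $W_h(t)$ is a contraction, Lemma 4.2 and (4.5) give

$$|v_h(t)|\le C_R\,\alpha^{-1/2}\|\zeta\|_2(1+|t|)^2e^{BH(h|t|+\delta/2)}.\tag{4.6}$$

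Assumption 2 lets us remove the last factor at a negligible cost in bandwidth. Put $n_j=\lceil BH(2^{j+1}+1)\rceil$ and

$$\chi(t)=\prod_{j\ge0}\operatorname{sinc}(e2^{-j}t)^{n_j}.$$

Assumption 2 gives $\sum2^{-j}n_j<\infty$, so $\chi$ is the characteristic function of a bounded symmetric random variable. For $2^j\le|t|\le2^{j+1}$ we have $|\chi(t)|\le e^{-n_j}$. Hence $|\chi(t)|\le Ce^{-BH(|t|+1)}$ for all $t$, and

$$|\chi(ht)v_h(t)|\le C_R\,\alpha^{-1/2}\|\zeta\|_2(1+|t|)^2.\tag{4.7}$$

For $f\in E_M$, this product has bandwidth at most $h\sqrt{\lambda_M}+Ch$.

### 4.3 Convergence of the Information

Now let $0<p<1$ and $h=(\theta\Delta)^{1/(2p)}$. The density of $T/h^2$ is $r_h(s)=r(s)e^{\theta\Delta\eta^p-\eta h^2s}$, and $L=\ell(T/h^2)+\theta\Delta\eta^p$. For small $\Delta$ we have $r_h\le2r$ and $\mathbb EL^2\le C$. Both hypotheses of Lemma 4.1 hold, with $\alpha$ constant. Let $\pi_h$ be the density of $(T/h^2,Y/h)$ under $\mathbb P_0$. Then

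$$Q_0(f)=2\big\langle(\ell+\theta\Delta\eta^p)\sqrt{\pi_h},\,f(hz)\sqrt{\pi_h}\big\rangle-\big\|f(hz)\sqrt{\pi_h}\big\|_2^2.\tag{4.8}$$

**Lemma 4.3.** *Let $h\to0$ along a sequence.*

*(a) $\sqrt{\pi_h}\to\sqrt\pi$ and $(\ell+\theta\Delta\eta^p)\sqrt{\pi_h}\to\ell\sqrt\pi$ in $L^2(ds\,dz)$.*

*(b) If $\mathbb E_0f_h(Y)^2\le C$, then along a subsequence $U_hf_h$ converges weakly in $L^2_{\rm loc}$ to some $g\in L^2(\bar\pi)$, and $\limsup Q_0(f_h)\le Q(g)$.*

*Proof.* By (4.4), $\liminf\pi_h\ge\pi$ pointwise. Both are probability densities, so $\int|\pi_h-\pi|=2\int(\pi-\pi_h)_+\to0$. This gives the first limit. For the second, truncate $\ell$ and use $r_h\le2r$.

For (b), Lemma 4.1(b) shows that $f_h(h\cdot)$ is bounded in $L^2_{\rm loc}$. Pass to a subsequence along which it converges weakly to some $g$, and along which $f_h(hz)\sqrt{\pi_h}$ converges weakly in $L^2(ds\,dz)$. Testing against bounded compactly supported functions and using (a), we see that the second limit is $g\sqrt\pi$. Also $U_hf_h$ has the weak limit $g$, since $q(hz)/q(0)\to1$ locally uniformly. Finally, apply weak lower semicontinuity of the norm in (4.8). ∎

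**Proposition 4.1.** *Let $\Delta\to0$ along a sequence, with $M$ depending on $\Delta$.*

*(a) If $h\sqrt{\lambda_M}\to a\in[0,\infty]$, then $\liminf J_M(0)\ge\Psi(a)$. Moreover, $J(0)\to\Psi(\infty)$.*

*(b) If Assumption 2 also holds in (a), then $J_M(0)\to\Psi(a)$.*

*(c) If $hM\to a<\infty$, then $\limsup J_M(0)\le\Psi(Ca)$.*

*Proof.* (a) The first claim is trivial for $a=0$. For $a>0$, let $g\in L^2(\mathbb R)$ have bandwidth $a'<a$. Choose an even $\psi\in C_c^\infty(-a,a)$ equal to one on $[-a',a']$, and write $\psi(\xi)=\int\check\psi(t)\cos(t\xi)\,dt$. By Lemma 4.2 and dominated convergence,

$$\psi(\sqrt{A_h})\zeta=\int\check\psi(t)W_h(t)\zeta\,dt\to\check\psi*\zeta$$

in $L^2(\mathbb R)$ for every $\zeta\in C_c^\infty$. These operators are uniformly bounded, so $g_h=\psi(\sqrt{A_h})(g1_{I/h})\to\check\psi*g=g$. For small $h$, the function $f_h=U_h^{-1}g_h$ belongs to $E_M$.

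Put $\tilde\pi_h=\pi_hq(0)/q(hz)$. By Lemma 4.1(a), $\int\tilde\pi_h\,ds=q(0)hw(hz)\le C$. So the maps $F\mapsto F\sqrt{\tilde\pi_h}$ are uniformly bounded from $L^2(dz)$ to $L^2(ds\,dz)$. By Lemma 4.3(a), they converge on $C_c$ to $F\mapsto F\sqrt\pi$. Therefore

$$f_h(hz)\sqrt{\pi_h}=g_h\sqrt{\tilde\pi_h}\to g\sqrt\pi\quad\text{in }L^2(ds\,dz),\tag{4.9}$$

and $Q_0(f_h)\to Q(g)$. Lemma 3.1(a) now gives the first claim. Choosing $M$ so that $a=\infty$ gives $\liminf J(0)\ge\Psi(\infty)$. Lemma 4.3(b) gives the reverse inequality.

(b) We may assume $a<\infty$. Pass to a subsequence realizing $\limsup J_M(0)$. The maximizers $f_h\in E_M$ satisfy $\mathbb E_0f_h(Y)^2\le\mathbb EL^2$, so Lemma 4.3(b) supplies a limit $g$. It suffices to show that $g\in B_a$.

By Lemma 4.2, $v_h(t)\to v(t):=\langle g,W(t)\zeta\rangle$ for every $t$. By (4.7), $\chi(h\cdot)v_h\to v$ as tempered distributions. Hence $v$ has bandwidth at most $a$. For every even $\psi\in C_c^\infty$ supported outside $[-a,a]$, we obtain

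$$0=\int\check\psi(t)v(t)\,dt=\langle\check\psi*g,\zeta\rangle.$$

As $\zeta$ is arbitrary, $\psi\hat g=0$. Thus $g\in B_a$.

(c) The min-max principle, applied to $M+1$ disjoint bumps in $(-\delta,\delta)$, gives $\lambda_M\le CM^2$. We replace $\chi$ by a multiplier obtained from Turán's lemma, in the following form (Nazarov, 1994). There is an absolute constant $C_0$ such that every sum $v$ of $N$ exponentials $c_je^{i\omega_jt}$ with real $\omega_j$ satisfies

$$\sup_{[-t,t]}|v|\le(C_0t/t_0)^{N-1}\sup_{[-t_0,t_0]}|v|,\qquad t\ge t_0>0.$$

Take $t_0=\delta/(2h)$. Since $H(\delta)<\infty$, (4.6) gives $|v_h(t)|\le C(1+|t|)^2$ for $|t|\le t_0$. For $|t|\ge t_0$, Turán's lemma with $N=2M+1$ gives $|v_h(t)|\le C(1+t_0)^2(C_0|t|/t_0)^{2M}$. Put

$$\chi_h(t)=\operatorname{sinc}(C_0t/t_0)^{2M}.$$

Then $|\chi_h(t)v_h(t)|\le C(1+|t|)^2$ for all $t$, and this product has bandwidth at most $ChM$. Also $\chi_h\to1$ pointwise, because $Mh^2\to0$. The argument of (b) now shows that $g\in B_{Ca}$. ∎

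*Proof of Theorem 3.1 for $p>0$, and of Theorem 3.2.* Proposition 4.1 applies at every interior starting point. By (2.2), we may integrate its conclusions against $q$, using dominated convergence and Fatou's lemma. In particular, $J\to\Psi(\infty)$.

Every sequence of pairs $(\Delta,M)$ with $\Delta\to0$ has a subsequence along which $h\sqrt{\lambda_M}\to a\in[0,\infty]$. Along it,

$$\Delta\phi(\lambda_M)=(h^2\lambda_M+h^2\eta)^p-(h^2\eta)^p\to a^{2p}.$$

Parts (a) and (b), with the continuity of $e_p$, give (3.2) and (3.3).

For Theorem 3.2, pass to a subsequence along which $hM\to a<\infty$. By (c) and Lemma 3.1(b), $\limsup J_M(x)<\Psi(\infty)$ for every interior $x$, and this limit is zero if $a=0$. The reverse Fatou lemma gives both claims. ∎

## 5 Examples

### 5.1 The Subordinate Ornstein–Uhlenbeck Process

For the OU process, $\lambda_M=\kappa M$ and $H(R)=O(\log R)$ as $R\to\infty$, so Assumption 2 holds. By Corollary 3.1, full efficiency is equivalent to $M\Delta^{1/p}\to\infty$ when $p>0$. For the gamma subordinator it is equivalent to $\Delta\log M\to\infty$, so more than exponentially many leading eigenfunctions are needed.

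The high-frequency experiment of GL has $p=1/2$, $\kappa=0.04$, $\theta=2$, $\eta=1$ and $\Delta=0.01$. At these values, the limit expression $1-\rho_M^2$ reaches 50% at $M\approx8{,}400$ and 90% at $M\approx86{,}000$. These figures evaluate the limit formula and are not finite-$\Delta$ guarantees. Our results do not conflict with the findings of GL at $\Delta=1$.

For fixed $M$ the loss can be quantified. Here $E_M$ consists of the polynomials of degree at most $M$. For $f\in E_M$, the formula for $\mathbb E_x[L\varphi_k(Y_\Delta)]$ in Section 2 gives

$$|\mathbb E_x[Lf(Y_\Delta)]|\le C_M\Delta(1+|x|)^M\|f\|.$$

The event $\{1\le T\le2\}$ has probability at least $c\Delta$. On it, $Y_\Delta$ is conditionally Gaussian with mean $O(1+|x|)$ and variance of order one. Equivalence of norms on polynomials gives

$$\mathbb E_xf(Y_\Delta)^2\ge c_M\Delta(1+|x|)^{-2M}\|f\|^2.$$

Thus $J_M(x)\le C_M\Delta(1+|x|)^{4M}$ and $J_M\le C_M\Delta$. With a fixed number of leading eigenfunctions, the information per unit of time stays bounded as $\Delta\to0$, whereas the Fisher information per unit of time grows like $1/\Delta$.

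### 5.2 The VIX Model

The diffusion fitted by GL has drift $c_0+c_1y+c_2y^2$ with $c_0>0$, and diffusion coefficient $y^{2.3695}$. Near zero, the drift is bounded below by a positive constant. Near infinity, the scale density has a positive limit and the speed density is of order $y^{-4.739}$. Mean return times are therefore bounded from both ends, and Assumption 2 holds. The subordinator is IG, so with this diffusion taken as known the limiting efficiency is again $1-\rho_M^2$.

## 6 Conclusions

We have determined the small-interval efficiency of KS estimating functions for the intensity of a driftless tempered stable or gamma subordinator, when the diffusion is known and satisfies Assumptions 1 and 2. It depends on the diffusion only through the last eigenvalue used. Better weights cannot repair the loss. For the OU process with an IG subordinator, a few eigenfunctions of high order repair most of it. We have not treated subordinators with drift or joint estimation of the diffusion. We also do not claim that Assumption 2 is the weakest condition for (3.3).

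## Appendix A Proofs

**Lemma 3.1:** (a) For $a=\infty$, the claim holds because $\bar\pi$ is bounded and band-limited functions are dense in $L^2(\mathbb R)$. Let $a<\infty$ and $g\in B_a$. The dilations $g\mapsto g(t\,\cdot)$, $1/2\le t\le1$, are uniformly bounded on $L^2(\bar\pi)$ and continuous in $t$ on $C_c$. So $g(t\,\cdot)\to g$ as $t\uparrow1$. The function $g(tz)\operatorname{sinc}^2(\epsilon z)$ lies in $L^2(\mathbb R)$ and has bandwidth at most $ta+2\epsilon$. It converges to $g(t\,\cdot)$ in $L^2(\bar\pi)$ as $\epsilon\to0$.

(b) $\Psi(a)$ is the squared norm of the projection onto $B_a$ of

$$\bar\ell(z)=\mathbb E[\ell(S)\mid Z=z]=-\frac1{2p}\Big(1+\frac{z\bar\pi'(z)}{\bar\pi(z)}\Big).$$

Left continuity follows from (a), and right continuity from $B_a=\bigcap_{a'>a}B_{a'}$. Since $\mathbb EZ^2=\infty$, $B_0$ consists of constants, so $\Psi(0)=0$. By (3.1), $\Psi(a)>0$ for $a>0$.

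Suppose $\Psi(a)=\Psi(\infty)$ with $a$ finite. Then $\bar\ell\in B_a$, so $\bar\ell$ is entire by the Paley–Wiener–Schwartz theorem. Hence $\bar\pi=e^F$ with $F$ entire. If $p\le1/2$, this is impossible: $\bar\pi$ is a multiple of the characteristic function of a density proportional to $e^{-|\xi|^{2p}}$, which does not have all exponential moments. If $p>1/2$, then $\bar\pi$ has finite order, so $F$ is a polynomial by Hadamard's theorem. This contradicts $\bar\pi\asymp(1+|z|)^{-1-2p}$.

(c) Here $Z$ is standard Cauchy and $\bar\ell=\operatorname{Re}\Theta$, where $\Theta(z)=(z-i)/(z+i)$. Write

$$\bar\ell(z)=\operatorname{Re}\Big[-i(z-i)\int_0^ae^{i\xi(z+i)}\,d\xi\Big]+e^{-a}\operatorname{Re}\big[\Theta(z)e^{iaz}\big].$$

The first term is bounded and has bandwidth at most $a$. For bounded analytic $F$ on the upper half-plane, Poisson's formula gives $\mathbb EF(Z)=F(i)$. Since $\Theta(i)=0$, the second term is orthogonal to $e^{i\xi z}$ for $|\xi|\le a$, and hence to $B_a$ by (a).

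The variable $\Theta(Z)e^{iaZ}$ has modulus one and its square has mean zero. So the second term has squared norm $e^{-2a}/2$. Likewise $\Psi(\infty)=1/2$. Thus $\Psi(a)=(1-e^{-2a})/2$. ∎

**Theorem 3.1 for $p=0$:** We use the setting of Sections 4.1 and 4.2. Put $\varepsilon=\theta\Delta$ and $\Xi=-\varepsilon\log(\eta T)$. Then $f_T(t)=\eta^\varepsilon t^{\varepsilon-1}e^{-\eta t}/\Gamma(\varepsilon)$ and $L=\mathbb E\Xi-\Xi$. For $s<1$,

$$\mathbb Ee^{s\Xi}=\Gamma(\varepsilon(1-s))/\Gamma(\varepsilon)\to1/(1-s).$$

So $\Xi$ converges in law, with all moments, to a standard exponential variable $\Xi_0$, and $\mathbb EL^2\to1$. Since $T\to0$ in probability, (4.4) and the argument of Lemma 4.3(a) show that $Y/\sqrt T$ converges in law to $N(0,2)$. Consequently,

$$-2\varepsilon\log|Y|-\Xi\to0\quad\text{in probability}.\tag{A.1}$$

Consider a sequence along which $\Delta\phi(\lambda_M)\to u\in[0,\infty]$.

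*Lower bound.* Let $0<u'<u$ and $h=e^{-u'/(2\varepsilon)}$, so that $h^2\lambda_M\to\infty$. Put $F=\zeta(\cdot/h)$, where $\zeta\in C_c^\infty$ equals one near zero. By (A.1), $F(Y)-1_{\{\Xi>u'\}}\to0$ in $L^2(\mathbb P_0)$.

Let $D$ be $F$ minus its $L^2(q)$ projection onto $E_M$. Since $\|AF\|\le Ch^{-3/2}$,

$$\|D\|\le\lambda_M^{-1}\|AF\|=o(h^{1/2}),\qquad\|D'\|\le\lambda_M^{-1/2}\|AF\|=o(h^{-1/2}).$$

By (4.2), $D\to0$ uniformly on $[-\delta,\delta]$. The functions $P(t,\pm\delta,0)$ are continuous in $t$ and tend to zero as $t\to0$ (Itô and McKean, 1965, Section 4.11). They are bounded for $t\ge1$ by the spectral theorem. Decomposing at the first passage to $\pm\delta$ therefore gives $w(y)\le C$ for $|y|\ge\delta$. Hence $\mathbb E_0D(Y)^2\to0$.

Thus $E_M$ approximates every step function of $\Xi$ with jumps in $(0,u)$, and

$$\liminf J_M(0)\ge\operatorname{Var}\mathbb E[\Xi_0\mid\Xi_0\wedge u]=1-e^{-u}.$$

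Taking $u=\infty$ and using (2.2) shows that $J(0)\to1$.

*Upper bound under Assumption 2.* Let $u<u'<\infty$ and $h=e^{-u'/(2\varepsilon)}$, so that eventually $h^2\lambda_M\le1$. Lemma 4.1(b) applies with $\alpha=c\varepsilon$. Let $f\in E_M$ be the maximizer and $\zeta\in C_c^\infty(-1,1)$.

The function $\chi(h\cdot)v_h$ has bandwidth at most $2$, so it equals its convolution with a fixed Schwartz function. Differentiating twice and using (4.7) gives

$$|v_h(0)|+|v_h''(0)|\le C\varepsilon^{-1/2}\|\zeta\|_2.$$

Since $v_h''(0)=\langle U_hf,\zeta''-h^2V(h\cdot)\zeta\rangle$, the norm of $U_hf$ in the Sobolev space $W^{2,2}(-1,1)$ is at most $C\varepsilon^{-1/2}$. Its derivative is then uniformly bounded by $C\varepsilon^{-1/2}$. So $f$ varies by $O(\sqrt\varepsilon)$ on $[-\varepsilon h,\varepsilon h]$.

By (A.1), the events $\{|Y|\le\varepsilon h\}$ and $\{\Xi>u'\}$ differ with probability $o(1)$. Therefore

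$$\mathbb EL^2-J_M(0)=\mathbb E_0(L-f(Y))^2\ge\min_{b\in\mathbb R}\mathbb E[(L-b)^2;\Xi>u']-o(1)\to e^{-u'}.$$

Letting $u'\downarrow u$ gives $\limsup J_M(0)\le1-e^{-u}$. For $u=\infty$ this bound follows from (2.2). Integration over the starting point, as in Section 4.3, completes the proof. ∎

**Proposition 3.1:** It suffices to prove $J_M-J_M^*\to0$ and $J-J^*\to0$ along sequences for which $\Delta\phi(\lambda_M)$ converges in $[0,\infty]$. Let

$$G=\operatorname{sgn}\varphi_1(Y_0)\,[\varphi_1(Y_\Delta)-\rho_1\varphi_1(Y_0)].$$

Then $|\mathbb E[L'G]|=|\partial_\eta\rho_1|\,\mathbb E|\varphi_1(Y_0)|\ge c\Delta$ and $\mathbb EG^2\le1-\rho_1^2\le C\Delta$. Hence $\mathbb E(\Pi L')^2\ge c\Delta$.

Fix $t>0$ and a starting point $x$. The approximating functions $f$ constructed in (4.9) and in the gamma lower bound satisfy $\mathbb E_x[f(Y_\Delta)^2;T>t]\to0$. By the matching upper bounds, they can be chosen so that $\mathbb E_x(\Pi L-f(Y_\Delta))^2=J_M(x)-Q_x(f)$ is eventually as small as we wish. If $\Delta\phi(\lambda_M)\to0$, take $f=0$. With (2.2) and dominated convergence, this gives $\mathbb E[(\Pi L)^2;T>t]\to0$. Since $\mathbb E\,\Pi L=0$,

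$$|\mathbb E[L'\,\Pi L]|\le(t\,\mathbb ET\cdot\mathbb EL^2)^{1/2}+\big(\mathbb ET^2\cdot\mathbb E[(\Pi L)^2;T>t]\big)^{1/2}.$$

Both $\mathbb ET$ and $\mathbb ET^2$ are $O(\Delta)$, and $t$ is arbitrary. So the left side is $o(\sqrt\Delta)$, and $J_M-J_M^*\to0$. The same argument applies to $J$, using the approximating functions obtained when $\Delta\phi(\lambda_M)\to\infty$. ∎

**Proposition 3.2:** Call a function $b$ on $[0,\infty)$ admissible if it is smooth, nondecreasing and at least one. The diffusion with generator $f''-bf'$, reflected at zero, is ergodic. With $\Phi'=b$, we have $\int_0^ye^\Phi\int_y^\infty e^{-\Phi}\le1/b(y)$. The spectrum is discrete when this product tends to zero (Kac and Krein, 1958). So Assumption 1 holds whenever $b\to\infty$.

*Step 1.* Suppose $b=j$ outside a compact set, and fix $\Delta$ and a starting point $x>0$. We claim that the functions

$$\psi(\sqrt A)\zeta,\qquad\zeta\in C_c^\infty(0,\infty),\quad\psi\in C_c^\infty(-j,j)\text{ even},\tag{A.2}$$

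span a dense subspace of $L^2(wq)$. Section 4.1 and Lemma 4.3(a) do not use discreteness of the spectrum, so they apply here. Since $f_T(t)\le Ce^{-\eta t}$ and the drift is eventually constant, (4.1) and (4.3) give

$$w(y)\le C\,\mathbb E_ye^{-\eta\tau_x}\le Ce^{-cy}.$$

Let $F\in L^2(wq)$ be orthogonal to (A.2). Then $Fw\in L^2(q)$ has no spectral mass in $[0,j^2)$. Its Sturm–Liouville transform is $\int Fw\,u_\lambda\,q$, where $u_\lambda$ solves $-u''+bu'=\lambda u$ with $u(0)=1$ and $u'(0)=0$.

For large $y$, $\sqrt q\,u_\lambda$ is a combination of $\exp(\pm iy\sqrt{\lambda-j^2/4})$. The exponential decay of $w$ thus makes the transform analytic near $(j^2/4,\infty)$. This half-line lies in the spectrum, so the transform vanishes on $(j^2/4,j^2)$, and hence on the whole half-line. Thus $Fw=0$, which proves the claim.

*Step 2.* Lemma 4.3(a), applied to bounded functions, and Fatou's lemma give $\liminf_{\Delta\to0}J\ge\Psi(\infty)$ for this $b$. Choose $\Delta_j<1/j$ such that $\Delta_j\phi(j^2)<1/j$ and $J>\Psi(\infty)-1/j$.

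Now take any sequence of admissible drifts that tend to infinity and agree with $b$ on $[0,R]$, with $R\to\infty$. For each $x$, the laws of $(T,Y_{\Delta_j})$ converge in total variation to the law for $b$. The functions $w$ are uniformly bounded, by (4.1) and (4.3).

Write (A.2) as $\int\check\psi(t)\cos(t\sqrt A)\zeta\,dt$. By finite propagation speed, the part with $|t|\le N$ is eventually a fixed bounded function with compact support. The remainder is small in $L^2(q)$ for large $N$, uniformly along the sequence. So $Q_x$, evaluated at any fixed linear combination of the expressions (A.2), converges to its value for $b$.

By Step 1 and Fatou's lemma, there is therefore an $R_j$ with the following property. For every admissible drift that tends to infinity and equals $b$ on $[0,R_j]$, the eigenfunctions with eigenvalue at most $j^2$ carry information greater than $\Psi(\infty)-1/j$ at spacing $\Delta_j$.

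*Step 3.* Start from $b=1$. At stage $j$, raise $b$ to $j+1$ beyond $R_j$, choosing $R_j\uparrow\infty$. The limiting diffusion satisfies Assumption 1. Let $M_j$ be its largest index with $\lambda_{M_j}\le j^2$. Then $\rho_{M_j}\to1$ and $J_{M_j}>\Psi(\infty)-1/j$. Since $J\to\Psi(\infty)$ by Section 4.3, $\mathrm{Eff}_{M_j}\to1$. ∎

**Theorem 3.3:** We first compute the limiting information in finitely many frequencies. Put $D_u=e^u\cos(uZ)-1$ for $u\ge0$. By (3.1),

$$\mathbb ED_u=0,\qquad\mathbb E[D_uD_{u'}]=\tfrac12\big(e^{2(u\wedge u')}-1\big),\qquad\mathbb E[\ell(S)D_u]=-u.$$

So $D$ has orthogonal increments. By symmetry, sines are orthogonal to both the cosines and $\ell(S)$. The maximum of $Q$ over trigonometric sums with frequencies $0,\pm u_1,\dots,\pm u_m$ is therefore

$$\sum_{j=1}^m\frac{2(u_j-u_{j-1})^2}{e^{2u_j}-e^{2u_{j-1}}}=\Psi(\infty)\,\beta(u_1,\dots,u_m).\tag{A.3}$$

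It is attained by a cosine sum.

(a) Take $\Delta\to0$ along a sequence, with arbitrary sets $K$ of size $m$, and fix a starting point. Let $a_{1,h},\dots,a_{m,h}$ be the numbers $h\sqrt{\lambda_k}$, $k\in K$. Pass to a subsequence realizing $\limsup J_K(0)$, along which $a_{j,h}\to a_j\in[0,\infty]$ and the maximizers have a limit $g$ as in Lemma 4.3(b).

The function $v_h$ is annihilated by

$$\partial^2\prod_{j=1}^m\frac{\partial^2+a_{j,h}^2}{1+a_{j,h}^2}.$$

The coefficients converge to those of a nonzero even operator $\mathcal D$, in which each factor with $a_j=\infty$ is replaced by one. By Lemma 4.2 and (4.6), $v_h\to v=\langle g,W(\cdot)\zeta\rangle$ pointwise and locally boundedly. So $\mathcal Dv=0$. Evaluating at $t=0$ gives $\langle g,\mathcal D\zeta\rangle=0$ for every $\zeta$.

Hence $g$ is an exponential polynomial whose frequencies are $0$ and the finite $\pm a_j$. A nonconstant polynomial coefficient would give $\int_R^{2R}g^2\ge cR^3$ for large $R$, contradicting $g\in L^2(\bar\pi)$. So $g$ is a trigonometric sum, and $Q(g)\le\Psi(\infty)\beta_m$ by (A.3). The reverse Fatou lemma gives the claim.

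(b) After the change of variable of Section 4, take the generator to be $f''-\kappa yf'$. Here $h=\theta\Delta$. The asymptotic formula for Hermite polynomials (Szegő, 1975, Section 8.22) states that, locally uniformly in $y$,

$$\sqrt{q(y)}\,\varphi_k(y)=ck^{-1/4}\big[\cos(\sqrt{\kappa k}\,y-k\pi/2)+o(1)\big].$$

For $k=k_j$ and $k=k_j+1$ we have $\sqrt{\kappa k}=u_j/h+O(h)$, and the two phases differ by $\pi/2$. So for each starting point $x$ there is an $f_h$ in the span of these two eigenfunctions such that $\|f_h\|^2\le C/h$ and, locally uniformly,

$$f_h(y)=\sqrt{q(x)/q(y)}\,\cos\big(u_j(y-x)/h\big)+o(1).\tag{A.4}$$

It remains to control large $|y|$. Since $f_T(t)\le Cht^{-3/2}$,

$$\mathbb E_x[f_h(Y_\Delta)^2;|Y_\Delta|>R]\le C\sup_{|y|>R}\int_0^\infty t^{-3/2}P(t,x,y)\,dt.\tag{A.5}$$

Mehler's formula is

$$P(t,x,y)=(1-e^{-2\kappa t})^{-1/2}\exp\Big\{\frac{\kappa x^2}2-\frac{\kappa(x-e^{-\kappa t}y)^2}{2(1-e^{-2\kappa t})}\Big\}.$$

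For each $t$, this tends to zero as $|y|\to\infty$. It is bounded when $e^{-\kappa t}\le1/2$. For the remaining $t$ and $|y|\ge2|x|+2$, it is at most $Ct^{-1/2}e^{-c/t}$. By dominated convergence, the right side of (A.5) tends to zero as $R\to\infty$.

Since $Y_\Delta\to x$ in probability, (A.4) and (A.5) give $f_h(Y_\Delta)-\cos(u_j(Y_\Delta-x)/h)\to0$ in $L^2(\mathbb P_x)$. Lemma 4.3(a), (A.3) and Fatou's lemma now prove (b).

(c) With $d_j=u_j-u_{j-1}$,

$$1-\beta(u_1,\dots,u_m)=e^{-2u_m}+\sum_{j=1}^me^{-2u_{j-1}}(1-e^{-2d_j})\Big(1-\frac{d_j^2}{\sinh^2d_j}\Big).$$

The product of the last two factors is comparable to $(1-e^{-2d_j/3})^3$, uniformly in $d_j>0$. Put $y_j=e^{-2u_j/3}$ and $y_{m+1}=0$. Then $1-\beta\asymp\sum_{j=1}^{m+1}(y_{j-1}-y_j)^3$. The differences are positive and sum to one, so the minimum of this sum is $(m+1)^{-2}$. ∎
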